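# The Price of Privacy for Group-Fair Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much fairness and economic efficiency a randomized voting rule must give up to be differentially private, when it has to treat many overlapping groups equally. For groups that each hold a constant share of the agents, we determine this loss up to logarithmic factors. With $n$ agents and privacy parameter $\varepsilon$, general methods for private optimization lose $(\varepsilon n)^{-1/2}$. We show that the optimal loss is polynomially smaller and that its exponent depends on the utility function. With many groups and alternatives, it is $(\varepsilon n)^{-3/4}$ for top-1 utility and $(\varepsilon n)^{-2/3}$ for rank utility, and a single formula covers the utility functions in between. For Condorcet efficiency the optimal loss is $(\varepsilon n)^{-2/3}$, which also gives the optimal error of private maximal lotteries. One polynomial-time rule attains all of these rates.

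## 1. Introduction

A collective decision is usually expected to meet several requirements at once. It should serve the agents well on average, it should not serve one group much better than another, and it should not expose any individual. Mohsin, Liu, Chen, Rossi, and Xia (2022) brought these three requirements into one model of voting. They measured unfairness by the imbalance between the average utilities of groups. They also observed that a rule which controls imbalance has to use group membership, and so puts that information at risk.

Their analysis bounds the effect of one particular way of adding noise. It does not say how much of the loss is unavoidable. Among their open directions are fairness under composition, where several features define overlapping groups, and the use of a rule's randomness for fairness as well as privacy.

We study these directions together under standard differential privacy (DP). A rule draws its winner from a lottery. We compare this lottery with the most efficient lottery that is fair to all $q$ protected groups, and we call the shortfall in fairness or efficiency its *error* (Definitions 1–2). We prove lower bounds for all private rules (Theorems 1–2) and design a rule that matches them (Theorems 3–4). Table 1 shows the resulting rates.

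| Efficiency measure | Utility function | Optimal error |
|---|---|---|
| Social welfare | top-1 (Plurality) | $(\varepsilon n)^{-3/4}$ |
| Social welfare | $t$-approval, $t\le m/2$ | $\min\{t^{1/8}(\varepsilon n)^{-3/4},\,(\varepsilon n)^{-2/3}\}$ |
| Social welfare | rank (Borda) | $(\varepsilon n)^{-2/3}$ |
| Condorcet | any | $(\varepsilon n)^{-2/3}$ |

Table 1: Optimal error up to logarithmic factors, for $m$ alternatives and $q$ groups with $m,q\ge(\varepsilon n)^{2/3}$ and a bounded group size ratio. Corollary 1 covers smaller $m$ and $q$.

Every rate in the table improves polynomially on $(\varepsilon n)^{-1/2}$. For fixed $\varepsilon$, privacy therefore costs less than the sampling error of a poll of $n$ agents, even with polynomially many groups. The lower bound for social welfare holds even when all rankings are public and only group membership is protected.

The upper bounds come from a general result on zero-sum games. We add Gumbel noise to the actions of both players and publish the exact solution of one regularized game. We prove that the noise needed grows only with the *square root* of the game's metric entropy. Games that come from elections have small entropy, and the utility function determines how small.

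## 2. Related Work

**Fairness and Privacy in Voting.** Our utility model and imbalance measure are those of Mohsin et al. (2022), who work with local DP. Li et al. (2023) study the axioms satisfied by private Condorcet methods. Hillebrand et al. (2026) determine the margin of victory needed to report the winner of common rules privately. Those results concern a prescribed winner, whereas our lottery has to satisfy many constraints at once.

**Private Fair Learning and Private Games.** Kearns et al. (2018) study fairness for large families of overlapping groups. Jagielski et al. (2019) give a private fair learner whose error against the best fair mixture is of order at least $\sqrt{q/(\varepsilon n)}$. Private multiplicative weights and related methods solve games over simplices with error $\tilde O((\varepsilon n)^{-1/2})$ (Hardt & Rothblum, 2010; Hsu et al., 2013; González et al., 2024). This rate is optimal for general games, and it is the best earlier bound we know for our problem that is polylogarithmic in $m$ and $q$. Talwar et al. (2015) obtain the exponent $2/3$ for smooth losses, but the worst violation among many constraints is not smooth.

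**Techniques.** Our mechanism is a form of objective perturbation (Chaudhuri et al., 2011), from which we take the use of a quadratic term to control a Jacobian. One-shot Gumbel noise is used for top-$k$ selection by Durfee and Rogers (2019). Lemma 3 uses Maurey's sampling argument (Pisier, 1981), and bounds of its type are known from kernel coresets (Phillips & Tai, 2020). Our lower bounds use Hadamard matrices in the spirit of the reconstruction attack of Dwork and Yekhanin (2008), together with the gadget of McGarvey (1953).

## 3. Preliminaries

### 3.1 Voting Rules

There are $m\ge2$ alternatives, $n$ agents, and $q\ge 1$ groups $S_1,\dots,S_q$, which may overlap arbitrarily. A profile lists each agent's ranking and group memberships. A *lottery* is a probability distribution over the alternatives. A randomized voting rule maps a profile to a random winner, so it induces a lottery for every profile.

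### 3.2 Economic Efficiency in Voting

All agents share a utility vector $1=u_1\ge\dots\ge u_m=0$. An agent who ranks $a$ in position $h$ gets utility $u_h$ from it, and we write $u(i,a)$ for the utility of $a$ to agent $i$. Top-1 utility is $\langle1,0,\dots,0\rangle$. The $t$-approval vector has $t$ ones followed by zeros. Rank utility is $u_h=(m-h)/(m-1)$.

Let $W(p,S)$ be the average expected utility of the agents in $S$ under lottery $p$. Our first efficiency measure is *social welfare* $W(p)$, the average over all agents.

Let $M(a,b)$ be the fraction of agents who prefer $a$ to $b$, minus the fraction who prefer $b$ to $a$. Our second measure is the *Condorcet score*
$$C(p)=\min_b\sum_a p(a)M(a,b).$$
Its maximum is $0$, and its maximizers are the *maximal lotteries* (Fishburn, 1984). When a Condorcet winner exists, the only maximal lottery selects it with certainty.

### 3.3 Differential Privacy

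An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in B]\le e^\varepsilon\Pr[\mathcal M(P')\in B]+\delta$ for every event $B$ and all profiles $P,P'$ that differ in one agent's ranking and memberships. When $\delta=0$ we write $\varepsilon$-DP. We use the Laplace mechanism, basic composition and group privacy in their standard forms (Dwork & Roth, 2014). Throughout, $1/n\le\varepsilon\le1$.

## 4. Group Fairness for Lotteries

A profile has *group size ratio at most $z$* if every group and its complement have at least $n/(1+z)$ members. Let $g_k(p)=W(p,S_k)-W(p,S_k^c)$. The group-complement imbalance of Mohsin et al. (2022), applied to a lottery, is $|g_k(p)|/W(p)$.

**Definition 1** (Fair lottery). For $\tau\in[0,1]$, a lottery $p$ is *$\tau$-fair* if $|g_k(p)|\le\tau W(p)$ for all $k$.

The uniform lottery gives every agent the same utility, so a $0$-fair lottery always exists.

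**Definition 2** (Error). Fix $\tau$ and an efficiency measure $\mathrm{Eff}\in\{W,C\}$. Let OPT be the largest efficiency of a $\tau$-fair lottery. The *error* of $p$ is the least $\alpha\ge0$ such that
$$\mathrm{Eff}(p)\ge \mathrm{OPT}-\alpha\qquad\text{and}\qquad |g_k(p)|\le\tau W(p)+\alpha\ \text{ for all }k.$$
The error of a voting rule on a profile is the error of the lottery it induces.

The error is convex in $p$ and at most $2$. Its optimal value under privacy is governed by the following quantities.

**Definition 3** (Effective dimension). For $h\le m/2$, let $\sigma_h=u_h-u_{m+1-h}$, and let
$$V(N)=\sum_{h\le\min\{N,\,m/2\}}\sigma_h^2 .$$
Let $N_u$ be the least positive integer $N$ with $N^4\ge(\varepsilon n)^2V(N)$. The effective dimensions for the two efficiency measures are
$$D_W=\min\{m,q,N_u\},\qquad D_C=\min\{m,(\varepsilon n)^{2/3}\}.$$

Note that $1\le V(N)\le N$ and that $V(N)/N$ is non-increasing.

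**Example 1.** For top-1 utility, $V(N)=1$ and $N_u=\Theta((\varepsilon n)^{1/2})$. For $t$-approval with $t\le m/2$, we have $V(N)=\min\{N,t\}$. For rank utility, $V(N)=\Theta(\min\{N,m\})$, so $D_W=\Theta(\min\{m,q,(\varepsilon n)^{2/3}\})$. The entries of Table 1 are the corresponding values of $\sqrt D/(\varepsilon n)$.

## 5. Fairness Results for Private Voting Rules

In this section $m\ge5$, $n$ is divisible by $4$, $\varepsilon n$ is at least a large absolute constant, and $n\delta$ is at most a small absolute constant. We set $b=2\lceil1/\varepsilon\rceil\le4/\varepsilon$.

Both proofs follow one plan. We build profiles $P^s$ indexed by a secret $s\in\{\pm1\}^N$, with two alternatives $a_j^+,a_j^-$ for each $j\le N$. For a lottery $p$, put
$$y_j=p(a_j^+)-p(a_j^-),\qquad \mathrm{right}=\sum_jp(a_j^{s_j}),\qquad \mathrm{wrong}=\sum_jp(a_j^{-s_j}).$$
We show that small error forces right to be much larger than wrong. The winner then reveals a bit of the secret, which the next lemma rules out.

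**Lemma 1.** *Suppose that flipping one bit of $s$ changes at most $4b$ agents, and that $4bN\le n$. Then the lotteries induced by an $(\varepsilon,\delta)$-DP rule satisfy $\mathbb E_s[\mathrm{right}]\le e^{16}(\mathbb E_s[\mathrm{wrong}]+n\delta)$ for uniformly random $s$.*

*Proof.* Let $s'$ be $s$ with bit $j$ flipped. By group privacy, $p^s(a_j^{s_j})\le e^{16}\big(p^{s'}(a_j^{-s'_j})+4b\delta\big)$. Average over $s$ and sum over $j$. □

A Hadamard matrix is a matrix $H\in\{\pm1\}^{N\times N}$ with $H^\top H=NI$. It satisfies $\|Hx\|_\infty\ge\|x\|_2$ for all $x$.

**Lemma 2.** *Let $t\le N$ be powers of $4$. There are $N\times N$ matrices with $GY=\sqrt t\,H$, where $G$ has entries $\pm1$, $Y$ is block diagonal with $t\times t$ blocks of entries $\pm1$, and $H$ is Hadamard.*

*Proof.* Let $F$ be a $4\times4$ Hadamard matrix whose first column is $\mathbf 1$, and let $B=\mathbf 1\mathbf 1^\top-2I$. Then $BF=2F\operatorname{diag}(1,-1,-1,-1)$. For $t=4^a$ and $N=4^{a+c}$, take $G=F^{\otimes c}\otimes B^{\otimes a}$ and $Y=I\otimes F^{\otimes a}$. □

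### 5.1 Social Welfare

**Theorem 1.** *Suppose that $u_{\lceil m/2\rceil+1}\le1/2$. Let $\tau=0$ and $\mathrm{Eff}=W$. Every $(\varepsilon,\delta)$-DP voting rule has error*
$$\Omega\!\left(\frac{\sqrt{D_W}}{\varepsilon n\,\log^{1/6}(2D_W)}\right)$$
*on some profile in which every group has $n/2$ members. This holds even if privacy is required only for group memberships.*

*Proof.* **Parameters.** Let $c_0$ be a small absolute constant. Let $N$ be the largest power of $4$ with
$$N\le q,\qquad 2N+2\le m,\qquad N^4\log_2(2N)\le c_0(\varepsilon n)^2V(N).\tag{1}$$
The value $N=1$ qualifies. We first check that $N=\Omega(D_W/\log^{1/3}(2D_W))$. This is clear if $N'=4N$ violates one of the first two conditions, or if $N'\ge D_W$. Otherwise $N'\le D'$, where $D'=D_W-1<N_u$, and
$$N'^4\log_2(2N')>c_0(\varepsilon n)^2V(N')\ge c_0(\varepsilon n)^2V(D')\frac{N'}{D'}>c_0D'^3N'.$$
This gives the claimed bound on $N$.

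The positions $h\le N$ with $\sigma_h^2\le1/(2N)$ contribute at most half of $V(N)$. The others fall into at most $\log_2(2N)$ dyadic classes according to the value of $\sigma_h$. Hence there are $\sigma\le1$ and $t\le N$, with $t$ a power of $4$, such that $t$ chosen positions have $\sigma_h\in(\sigma/2,\sigma]$ and
$$t\sigma^2\ge \frac{V(N)}{8\log_2(2N)}.$$
Take $G,Y,H$ from Lemma 2. Assign a chosen position $h(j)$ to each $j\le N$, so that indices in the same block of $Y$ get distinct positions. Put
$$K=\left\lceil\frac{96Nb}{\sigma\sqrt t}\right\rceil,\qquad \nu_j=\frac{b}{K\sqrt t\,\sigma_{h(j)}}\in\left[\frac1{97N},\frac1{48N}\right],\qquad\nu=\sum_j\nu_j .$$

**Profiles.** Fix two further alternatives $o$ and $f$. The agents come in pairs, and every group contains exactly one agent of each pair. We define $S_1,\dots,S_N$, and any remaining groups repeat $S_1$.

1. For each $l\le N$ there are $K$ pairs of the following form. For every $j$ with $Y_{lj}\ne0$, the first agent ranks $a_j^{Y_{lj}}$ in position $h(j)$ and $a_j^{-Y_{lj}}$ in position $m+1-h(j)$. The rest of her ranking is arbitrary. The second agent exchanges $a_j^+$ and $a_j^-$ for these $j$. Group $k$ contains the first agent exactly when $G_{kl}=1$.
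2. For each $j\le N$ there are $b$ pairs whose first agent ranks $o$ first and $f$ last, and whose second agent exchanges these two. Group $k$ contains the first agent exactly when $H_{kj}s_j=-1$.
3. Each remaining pair has two identical rankings with $o$ first. Half of these pairs rank the other alternatives in a fixed order, and half use the reverse order. At most one pair is left over, and it uses either order.

The first two kinds and the leftover pair contain at most $6NK=O(N^2b/(\sigma\sqrt t))$ agents. By (1), this is at most $n/10$ when $c_0$ is small. The rankings do not depend on $s$, and Lemma 1 applies.

Each $a\ne o$ has utility at most $1/2$ in one of the two rankings of the third kind. Its welfare cost $c_a=W(o)-W(a)$ therefore satisfies
$$1\ge c_a\ge\tfrac9{10}\cdot\tfrac14-\tfrac1{10}=\tfrac18.$$
Summing the utility differences within pairs and using $GY=\sqrt tH$ gives
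$$g_k(p)=\frac{2b}n(He)_k,\qquad\text{where } e_j=\frac{y_j}{\nu_j}-s_j\big(p(o)-p(f)\big).\tag{2}$$
Let $\pi=1/(1+\nu)$. The lottery that puts $\pi$ on $o$ and $\nu_j\pi$ on each $a_j^{s_j}$ has $e=0$, so it is $0$-fair.

**Analysis.** Suppose that $p$ has error at most $\alpha$ on $P^s$, and put $\theta=\alpha n/(b\sqrt N)\ge\alpha$. By (2), $\|e\|_2\le\alpha n/(2b)$. Cauchy–Schwarz then gives $\sum_j\nu_j|e_j|\le\theta$.

Let $\omega=1-p(o)-\mathrm{right}$, so that $\omega\ge\mathrm{wrong}+p(f)$. By the definition of $e$,
$$p(a_j^{s_j})-p(a_j^{-s_j})=\nu_j\big(p(o)-p(f)\big)+\nu_js_je_j .$$
Summing over $j$ gives $\mathrm{right}\le\omega+\nu p(o)+\theta$, and hence $p(o)\ge\pi-2\omega-\theta$. Substituting this back,
$$p(a_j^{s_j})\ge\nu_j(\pi-3\omega-\theta)-\nu_j|e_j|.\tag{3}$$
We now compare the welfare cost of $p$ with that of the $0$-fair lottery above. By (3),
$$\alpha\ge\frac\omega8+\sum_jc_{a_j^{s_j}}\big(p(a_j^{s_j})-\nu_j\pi\big)\ge\frac\omega8-\nu(3\omega+\theta)-\theta\ge\frac\omega{16}-2\theta .$$
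Thus $\mathrm{wrong}\le\omega\le48\theta$. Summing (3) and using $\nu\pi\ge1/98$ gives $\mathrm{right}\ge1/98-5\theta$.

If the rule has error at most $\alpha$ on every $P^s$, Lemma 1 yields $1/98-5\theta\le e^{16}(48\theta+n\delta)$. Therefore $\theta=\Omega(1)$ and $\alpha=\Omega(\sqrt N/(\varepsilon n))$. □

**Remark 1.** The condition on $u$ holds for every convex utility vector and for $t$-approval with $t\le m/2$. Some condition is needed. Under Veto utility, the uniform lottery is perfectly private and has error at most $1/m$.

### 5.2 Condorcet Efficiency

**Theorem 2.** *Let $\mathrm{Eff}=C$. For all $u$, $q$ and $\tau$, every $(\varepsilon,\delta)$-DP voting rule has error $\Omega(\sqrt{D_C}/(\varepsilon n))$ on some profile in which every group has $n/2$ members and every lottery is $0$-fair.*

*Proof.* Let $N$ be the largest power of $4$ with $4N+1\le m$ and $24bN^{3/2}\le n$. Then $N=\Omega(D_C)$. Take $G,Y,H$ from Lemma 2 with $t=N$. Divide the alternatives into $R=\{a_j^\pm:j\le N\}$, $T=\{c_k^\pm:k\le N\}$, and a nonempty remainder $O$.

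For disjoint sets $X,X'$ of alternatives, consider the ranking $X\succ X'\succ\text{rest}$ and the ranking $\text{rest}\succ X\succ X'$, with each of the three parts reversed in the second. This *gadget* adds $2/n$ to the margin of each member of $X$ over each member of $X'$, and it cancels on all other pairs. If the members of $X$ and $X'$ carry signs, four gadgets add $2/n$ times the product of the signs. Two gadgets suffice when all signs on $X'$ are positive.

Let $\rho=2bN/n$. The profile $P^s$ has three parts.

1. With $2\lfloor n/24\rfloor$ gadgets for each pair of sets, we make $R$ beat $T$, $T$ beat $O$, and $O$ beat $R$, all by the same margin $\kappa\ge1/12$.
2. For each $l\le N$, we use $b\sqrt N$ copies of the pattern with sign $\varsigma G_{kl}$ on $c_k^\varsigma$ and sign $\varsigma'Y_{lj}$ on $a_j^{\varsigma'}$. In total this adds $\rho\varsigma\varsigma'H_{kj}$ to $M(c_k^\varsigma,a_j^{\varsigma'})$.
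3. For each $j\le N$, we use $b$ copies of the pattern with sign $-\varsigma H_{kj}s_j$ on $c_k^\varsigma$ and positive signs on $O$. In total this adds $-(\rho/N)\varsigma(Hs)_k$ to $M(c_k^\varsigma,o)$ for each $o\in O$.

These parts use at most $n/2+12bN^{3/2}\le n$ agents. The remaining agents are split equally between a ranking and its reverse. Every ranking has been added in an even number of copies. We put half of the copies in all groups and the other half in none. Then every lottery is $0$-fair and $\mathrm{OPT}=0$. Flipping a bit of $s$ changes $4b$ agents, so Lemma 1 applies.

Let $p$ have error at most $\alpha$, so that no alternative beats $p$ by more than $\alpha$. Write $p_R,p_T,p_O$ for the masses of the three sets, and let $y'_k=p(c_k^+)-p(c_k^-)$. For the alternatives $c_k^\varsigma$, $a_j^{\varsigma}$ and $o$ respectively, we get
$$\kappa(p_O-p_R)+\rho\varsigma\big(H(y-p_Os/N)\big)_k\le\alpha,\tag{4}$$
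$$\kappa(p_T-p_O)-\rho\varsigma(H^\top y')_j\le\alpha,\tag{5}$$
$$\kappa(p_R-p_T)+(\rho/N)\,y'^\top Hs\le\alpha.\tag{6}$$
Averaging (5) over $\varsigma$ gives $\kappa(p_T-p_O)\le\alpha$. Taking $\varsigma=s_j$ in (5), averaging over $j$ and adding (6) gives $\kappa(p_R-p_O)\le2\alpha$. Now (4) implies $\|y-p_Os/N\|_2\le3\alpha/\rho$.

Again put $\theta=\alpha n/(b\sqrt N)\ge\alpha$. These three bounds give
$$p_O\ge\tfrac13-12\theta,\qquad \mathrm{right}+\mathrm{wrong}=p_R\le p_O+24\theta,\qquad \mathrm{right}-\mathrm{wrong}=\langle s,y\rangle\ge p_O-2\theta .$$
So $\mathrm{wrong}\le13\theta$ and $\mathrm{right}\ge1/3-14\theta$. If this holds for every $s$, Lemma 1 forces $\theta=\Omega(1)$. □

## 6. Designing a Private Equilibrium Mechanism

Let $A$ be a real matrix with $r$ rows and $m$ columns. Let $\mathrm{val}(A)=\max_p\min_k(Ap)_k$, where $p$ ranges over probability vectors. In our application the columns are alternatives and the rows are requirements.

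**Definition 4** (Entropy of a game). Let $\mathrm{ent}(A,\eta)=\ln Q$, where $Q$ is the least integer such that each of the sets $\{Ap\}$ and $\{A^\top w\}$ can be covered by $Q$ balls of radius $\eta$ in the maximum norm. Here $p$ and $w$ range over probability vectors, and the centers are arbitrary.

**Algorithm 1** Noisy equilibrium.

1. **Inputs:** a matrix $A$, an integer $d$, and a noise scale $\eta$. Set $\lambda=\eta d$.
2. Form $\hat A$ by making $d$ copies of every row and every column.
3. For each row copy and column copy $x$, draw an independent $\xi_x$ with $\Pr[\xi_x\le t]=\exp(-e^{-t/\eta})$.
4. Over probability vectors $p$ on the column copies (maximizing) and $w$ on the row copies (minimizing), find the saddle point of
$$\Phi(p,w)=w^\top\hat Ap+\sum_{\text{columns }x}\xi_xp_x-\sum_{\text{rows }x}\xi_xw_x-\frac\lambda2\|p\|_2^2+\frac\lambda2\|w\|_2^2 .$$
5. **Output:** the vector $\bar p$ obtained by summing $p$ over the copies of each column.

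The saddle point is unique, because $\Phi$ is strictly concave in $p$ and strictly convex in $w$. Dualizing the inner minimization turns Step 4 into one convex quadratic program. As usual, we assume exact arithmetic on the noise.

**Theorem 3** (Privacy from entropy). *Let $0<\varepsilon\le1$, $0<\delta<1$, $\Delta>0$ and $\ell=\ln(6rm/\delta)$. Suppose that $d\ge\ell$ and $\eta\ge5000\,\Delta\sqrt{d\ell}/\varepsilon$.*

*(1) With probability at least $1-\delta$, $\ \min_k(A\bar p)_k\ge\mathrm{val}(A)-5\eta\ln(2(r+m)d/\delta)$.*

*(2) Suppose that $\mathrm{ent}(A,\eta)\le d$ and that $A'$ differs from $A$ by at most $\Delta$ in each entry. Then $\Pr_A[\bar p\in B]\le e^\varepsilon\Pr_{A'}[\bar p\in B]+\delta$ for every event $B$.*

The idea behind part (2) is that only $O(d)$ copies are played, and that their contributions to the privacy loss cancel like the steps of a random walk.

*Proof.* For part (1), let $t=\ln(2(r+m)d/\delta)\ge1$. Since $\Pr[|\xi_x|>\eta t]\le2e^{-t}$, all noise values lie in $[-\eta t,\eta t]$ with probability at least $1-\delta$. Let $p^\circ$ be an optimal strategy for $A$, spread evenly over copies. Let $w^\circ$ be uniform on the copies of a row $k$. Both vectors have squared norm at most $1/d$. The inequality $\Phi(p^\circ,w)\le\Phi(p,w^\circ)$ then gives $\mathrm{val}(A)-(A\bar p)_k\le4\eta t+\eta$.

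For part (2), let $J$ and $K$ be the supports of $p$ and $w$. For a tuple $\omega=(p,w,v,v')$ with $v,v'\in\mathbb R$, define
$$t_x(\omega)=\begin{cases}v+\lambda p_x-(\hat A^\top w)_x&\text{for a column copy }x,\\ v'+\lambda w_x+(\hat Ap)_x&\text{for a row copy }x.\end{cases}$$
By the optimality conditions, $(p,w)$ is the saddle point if and only if there are multipliers $v,v'$ with
$$\xi_x=t_x(\omega)\ \text{ for }x\in J\cup K,\qquad \xi_x\le t_x(\omega)\ \text{ for all other }x.\tag{7}$$
The multipliers are then unique. We prove the privacy inequality for the whole random tuple $\omega$. All probabilities below refer to input $A$.

**Claim 1.** *With probability at least $1-4e^{-d}$, both $|J|$ and $|K|$ are less than $210d$.*

*Proof.* We treat $J$, and the argument for $K$ is symmetric. We may assume that there are at least $210d$ column copies. Fix a cover of $\{A^\top w\}$ with at most $e^d$ centers, and extend each center $c$ to the copies. Let $Z_c(t)$ be the number of column copies with $c_x+\xi_x>t$. This is a sum of independent indicators, with mean
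$$F_c(t)=\sum_x\big(1-\exp(-e^{(c_x-t)/\eta})\big).$$
Choose $t_c$ with $F_c(t_c)=6d$. Concavity of $y\mapsto1-e^{-y}$ gives $F_c(t_c-3\eta)\le6e^3d\le121d$. By Chernoff bounds,
$$\Pr[Z_c(t_c)<d]\le e^{-25d/12}\le e^{-2d},\qquad \Pr[Z_c(t_c-3\eta)\ge210d]\le e^{121(e-1)d-210d}\le e^{-2d}.$$
With probability at least $1-2e^{-d}$, neither event occurs for any center. Assume this, and let $c$ be a center within $\eta$ of the realized vector $\hat A^\top w$.

By (7), $\lambda p_x=((\hat A^\top w)_x+\xi_x-v)_+$. These numbers sum to $\eta d$, so fewer than $d$ of them exceed $\eta$. Thus $Z_c(v+2\eta)<d$, which forces $v+2\eta>t_c$. It follows that $|J|\le Z_c(v-\eta)\le Z_c(t_c-3\eta)<210d$. □

Put $\mu_x=e^{-t_x(\omega)/\eta}$ and $\Lambda=\sum_x\mu_x$, where the sum runs over all copies. Let $X$ be the $K\times J$ submatrix of $\hat A$, multiplied on both sides by the orthogonal projections onto vectors of sum zero.

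**Claim 2.** *With respect to a measure that does not depend on $A$, the tuple $\omega$ has density*
$$f_A(\omega)=\det(I+X^\top X/\lambda^2)\;e^{-\Lambda}\prod_{x\in J\cup K}\mu_x .$$
*Moreover, every fixed vector $h$ indexed by the copies satisfies $\mathbb E\,e^{\Psi(h)}=1$, where*
$$\Psi(h)=\sum_{x\in J\cup K}h_x-\sum_x\mu_x(e^{h_x}-1).$$

*Proof.* The tuples with given supports $J,K$ form an open subset of an affine space of dimension $|J|+|K|$. On this space the map $\omega\mapsto(t_x)_{x\in J\cup K}$ is affine. Split each of $\mathbb R^J$ and $\mathbb R^K$ into the constant vectors and the vectors of sum zero. The variables $v,v'$ affect only the constant parts, so the linear part of the map is block triangular. Its diagonal block on the vectors of sum zero is
$$\begin{pmatrix}\lambda I&-X^\top\\X&\lambda I\end{pmatrix}.$$
The map is therefore invertible. Its Jacobian is $\det(I+X^\top X/\lambda^2)$ times a factor that depends only on $|J|$, $|K|$ and $\lambda$.

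At $t_x$, the noise has distribution function $e^{-\mu_x}$ and density $\mu_xe^{-\mu_x}/\eta$. The formula for $f_A$ now follows from (7) by a change of variables.

If each $\xi_x$ is replaced by $\xi_x+\eta h_x$, the same calculation applies with $e^{h_x}\mu_x$ in place of $\mu_x$. The resulting density is $f_Ae^{\Psi(h)}$, and it integrates to $1$. □

Let $E=A'-A$, $\theta=\Delta/\eta$ and $\beta=\sqrt{\ell/d}/\theta$. For each row $k$ and column $a$ of $A$, define a fixed vector $h^{k,a}$ as follows. It equals $E_{ka'}/\eta$ on the copies of each column $a'$, and $-E_{k'a}/\eta$ on the copies of each row $k'$. Its entries are at most $\theta$ in absolute value.

By Claim 2 and Markov's inequality, $\Pr[\Psi(h)>\ell]\le e^{-\ell}$ for each fixed $h$. Let $\mathcal G$ be the set of tuples $\omega$ for which

- $|J|,|K|<210d$;
- $\Psi(-(\ln2)\mathbf 1)\le\ell$;
- $\Psi(-\beta h^{k,a})\le\ell$ for all $k,a$.

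The complement of $\mathcal G$ has probability at most $(5+rm)e^{-\ell}\le\delta$. It remains to show that $f_A\le e^\varepsilon f_{A'}$ on $\mathcal G$.

Fix $\omega\in\mathcal G$. The first two conditions give $\Lambda\le2(420d\ln2+\ell)\le600d$. We have $\theta\le1$ and $\beta\theta\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence each $h=h^{k,a}$ satisfies
$$\beta\Psi(h)+\Psi(-\beta h)=-\sum_x\mu_x\big(\beta(e^{h_x}-1)+e^{-\beta h_x}-1\big)\ge-\Lambda(\beta+\beta^2)\theta^2 .$$
Using the third condition and $\beta\ge1$, we obtain
$$\Psi(h^{k,a})\ge-\ell/\beta-2\Lambda\beta\theta^2\ge-1201\,\theta\sqrt{d\ell}.\tag{8}$$

Replacing $A$ by $A'$ at the same $\omega$ multiplies $\mu_x$ by $e^{h^*_x}$. Here $h^*=\sum_{k,a}\bar w_k\bar p_a\,h^{k,a}$, and $\bar w$ is $w$ summed over copies. Let $X'$ be the analogue of $X$ for $A'$. Then
$$\ln\frac{f_{A'}(\omega)}{f_A(\omega)}=\Psi(h^*)+\ln\frac{\det(I+X'^\top X'/\lambda^2)}{\det(I+X^\top X/\lambda^2)} .$$
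The vector $h^*$ depends on $\omega$, but it is a convex combination of the fixed vectors $h^{k,a}$. Since $\Psi$ is concave, the bound (8) also holds for $h^*$.

For the last term, the gradient of $X\mapsto\ln\det(I+X^\top X/\lambda^2)$ is $2X(\lambda^2I+X^\top X)^{-1}$, which has operator norm at most $1/\lambda$. The matrix $X'-X$ has rank at most $210d$ and Frobenius norm at most $210d\Delta$. Its nuclear norm is therefore at most $(210d)^{3/2}\Delta$. So the last term has absolute value at most $(210d)^{3/2}\Delta/\lambda\le3044\,\theta\sqrt d$.

Altogether, $\ln(f_A/f_{A'})\le4245\,\theta\sqrt{d\ell}\le\varepsilon$ on $\mathcal G$. □

## 7. The Trade-off between Fairness, Efficiency and Privacy

To apply Theorem 3 to voting, we need bounds on the entropy.

**Lemma 3.** *For $r\times m$ matrices, the following hold.*

*(1) $\mathrm{ent}(A+A',\eta+\eta')\le\mathrm{ent}(A,\eta)+\mathrm{ent}(A',\eta')$.*

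*(2) If all entries lie in $[-2,2]$, then $\mathrm{ent}(A,\eta)\le\operatorname{rank}(A)\ln(1+4/\eta)$.*

*(3) If $A_{ka}=\langle\phi_k,\psi_a\rangle$ and $\max_k\|\phi_k\|_2\cdot\max_a\|\psi_a\|_2\le\Gamma$, then $\mathrm{ent}(A,\eta)\le\lceil\Gamma/\eta\rceil\ln(3rm)$.*

*Proof.* For (1), add the centers of the two covers. Part (2) is the volume bound for covering a ball in a normed space of dimension $\operatorname{rank}(A)$.

For (3), rescale so that $\Gamma=1$ and all vectors have norm at most $1$. Let $j=\lceil1/\eta\rceil$, and fix $p$. The average of $j$ vectors $\psi_a$ sampled from $p$ has expected squared distance at most $1/j$ from $\sum_ap_a\psi_a$. So some such average leaves a residual $y$ with $\|y\|_2^2\le\eta$.

While some $k$ has $|\langle\phi_k,y\rangle|>\eta$, subtract $\eta\operatorname{sign}(\langle\phi_k,y\rangle)\phi_k$ from $y$. Each step lowers $\|y\|_2^2$ by at least $\eta^2$, so there are at most $j$ steps. The sampled columns and the steps determine $Ap$ to within $\eta$ in every coordinate. There are at most $m^j(2r+1)^j\le(3rm)^j$ possibilities. The set $\{A^\top w\}$ is handled symmetrically. □

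**Theorem 4** (Fairness-privacy-efficiency trade-off). *Fix any $u$, $\tau\in[0,1]$, $z\ge1$ and $\mathrm{Eff}\in\{W,C\}$, and let $D$ be the corresponding effective dimension.*

*(1) Let $0<\delta\le1/2$ and $L=\ln((m+q)n/\delta)$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that publishes a lottery with the following guarantee. On every profile with group size ratio at most $z$, with probability at least $1-\delta$, its error is*
$$O\!\left(\frac{zL^2\sqrt D}{\varepsilon n}\right).$$

*(2) There is a polynomial-time $\varepsilon$-DP voting rule whose error on those profiles satisfies the same bound with $L=\ln((m+q)n)$.*

*In both parts, privacy holds for all profiles, whatever the group sizes.*

*Proof.* **The game.** For a target $T\in[-1,1]$, define a matrix $A_T$ with one column for each alternative $a$. It has $2q$ fairness rows, with entries $\tau W(a)\pm g_k(a)$. For social welfare it has one more row, with entries $W(a)-T$. For Condorcet efficiency it has one more row for each alternative $b$, with entries $M(a,b)-T$.

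When computing $g_k$, we divide the total utility of a set $S$ by $\max\{|S|,n/(1+z)\}$. This makes no difference when the ratio is at most $z$. On all profiles, it ensures that one agent changes each such average by at most $(1+z)/n$. So all entries of $A_T$ lie in $[-2,2]$. One agent changes each entry, and hence $\mathrm{val}(A_T)$, by at most $\Delta=5z/n$.

**Claim 3.** *If $\eta\ge zL\sqrt D/(\varepsilon n)$, then $\mathrm{ent}(A_T,\eta)=O(DL)$ for every profile and every $T$.*

*Proof.* Note that $\eta\ge1/n$. The rank of $A_T$ is at most $m$, and for social welfare it is also at most $q+2$. Lemma 3(2) therefore settles every case except $D_W=N_u$ and $D_C=(\varepsilon n)^{2/3}$.

Apart from the term $-T$, each fairness or welfare row has the form $\sum_ic_i\,u(i,a)$, with $|c_i|\le3z/n$ and $|\sum_ic_i|\le2$. Its coefficient vector $\phi=(\sqrt n\,c_i)_i$ has norm at most $3z$.

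*Social welfare.* Let $N=N_u=D_W$ and $\bar u=u_{\lceil m/2\rceil}$, and define $\psi_a=((u(i,a)-\bar u)/\sqrt n)_i$. For $h\le m/2$ we have $(u_h-\bar u)^2+(\bar u-u_{m+1-h})^2\le\sigma_h^2$. Each agent places any $N$ alternatives in $N$ distinct positions. It follows that the sum of $\|\psi_a\|_2^2$ over any $N$ alternatives is at most $V(N)$.

Call the $N$ alternatives with the longest vectors *heavy*. Every other alternative has $\|\psi_a\|_2^2\le V(N)/N$. Let $A^1$ have entries $\langle\phi,\psi_a\rangle$ in the non-heavy columns and zeros in the heavy columns. Put $A^0=A_T-A^1$. The non-heavy columns of $A^0$ are identical, so $A^0$ has rank at most $N+1$. Its entries lie in $[-2,2]$. Lemma 3 gives
$$\mathrm{ent}(A_T,\eta)=O\!\left(NL+\frac{zL\sqrt{V(N)/N}}{\eta}\right)=O\!\left(NL+\frac{\varepsilon n\sqrt{V(N)}}{N}\right)=O(NL),$$
where the last step uses $N^4\ge(\varepsilon n)^2V(N)$.

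*Condorcet efficiency.* Number the positions from $0$, and write two positions $x,y$ with $\lceil\log_2m\rceil$ bits, most significant first. Then
$$\operatorname{sign}(y-x)=\sum_l\mathbf 1[x\text{ and }y\text{ agree before bit }l]\,(y_l-x_l).$$
Term $l$ is the inner product of $\mathbf e_{x_{<l}}\otimes(1,-x_l)$ and $\mathbf e_{y_{<l}}\otimes(y_l,1)$, where the vectors $\mathbf e$ are standard basis vectors indexed by prefixes. Concatenate these vectors over bits and agents, and scale both sides by $1/\sqrt n$. This factors $M$ as in Lemma 3(3), with $\Gamma\le2\lceil\log_2m\rceil$.

The fairness rows factor with $\Gamma\le3z$, using $\psi_a=(u(i,a)/\sqrt n)_i$. The terms $-T$ form a matrix of rank at most one. Since $\varepsilon n=D^{3/2}$, Lemma 3 gives
$$\mathrm{ent}(A_T,\eta)=O\big(L+L(z+\log m)/\eta\big)=O(DL).\qquad\square$$

Set $d=\lceil C_1DL\rceil$ and $\eta=C_2zL\sqrt D/(\varepsilon n)$. We choose the absolute constant $C_1$ large enough, and then $C_2$ large enough. By Claim 3, Theorem 3 then applies with parameters $(\varepsilon/2,\delta/2)$, for every fixed $T$ and every pair of neighboring profiles.

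**Choosing the target.** We bisect $[-1,1]$ for $j=\lceil\log_2(2n)\rceil$ steps. At each midpoint $T$, we add Laplace noise of scale $2j\Delta/\varepsilon$ to $\mathrm{val}(A_T)$. Let $\kappa=(2j\Delta/\varepsilon)\ln(2j/\delta)$. We keep the upper half of the interval if the noisy value is at least $-\kappa$, and the lower half otherwise. Finally we run Algorithm 1 on $A_{T^*}$, where $T^*$ is the final lower endpoint. The search is $(\varepsilon/2)$-DP, so the whole algorithm is $(\varepsilon,\delta)$-DP.

Suppose now that the ratio is at most $z$. Then $\mathrm{val}(A_T)\ge0$ whenever $T\le\mathrm{OPT}$. With probability at least $1-\delta/2$, all Laplace values are at most $\kappa$ in absolute value. In that case, the game at the lower endpoint always has value at least $-2\kappa$, and the upper endpoint is always at least OPT. Hence $T^*\ge\mathrm{OPT}-1/n$.

By Theorem 3(1), except with further probability $\delta/2$, every coordinate of $A_{T^*}\bar p$ is at least $-2\kappa-O(\eta L)$. The error of $\bar p$ is then $O(1/n+\kappa+\eta L)$, which proves part (1).

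For part (2), take $\delta=\varepsilon/(mn)$. Draw the winner from $\bar p$ with probability $1-1/n$, and uniformly otherwise. The uniform part contributes $1/(mn)$ to each alternative, and $\delta+1/(mn)\le e^\varepsilon/(mn)$. The winner is therefore $\varepsilon$-DP. By convexity, the error of the induced lottery exceeds the bound of part (1) by at most $2\delta+2/n$. Finally, $\ln(1/\delta)=O(\ln(mn))$, because $\varepsilon\ge1/n$. □

Theorems 1, 2 and 4 together determine the trade-off.

**Corollary 1.** *Let $z$ be a constant, $\tau=0$ and $m\ge5$. Let $n$ be divisible by $4$, with $\varepsilon n$ at least a large absolute constant. For social welfare, assume also that $u_{\lceil m/2\rceil+1}\le1/2$. Then the least worst-case error of an $\varepsilon$-DP voting rule, over profiles with group size ratio at most $z$, is*
$$\tilde\Theta\!\left(\frac{\sqrt D}{\varepsilon n}\right),$$
*where $D$ is $D_W$ or $D_C$, and $\tilde\Theta$ hides factors polylogarithmic in $m$, $q$ and $n$.*

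**Remark 2.** The groups play no role in Theorem 2, and the fairness rows can be deleted in Theorem 4. So the optimal error of a private maximal lottery is $\tilde\Theta(\min\{\sqrt m/(\varepsilon n),(\varepsilon n)^{-2/3}\})$. For constant $\varepsilon$ and $m\ge n^{2/3}$, every private rule has a profile on which some alternative beats its winner by $\Omega(n^{1/3})$ votes in expectation. Our rule never loses by more than $\tilde O(n^{1/3})$ votes in expectation.

## 8. Conclusions and Future Work

We have determined, up to logarithmic factors, what differential privacy costs a voting rule that must be efficient and fair to many overlapping groups. The cost first grows like the square root of the number of groups. It stops growing at a dimension set by the utility function and the size of the electorate. This is why top-1 utility is polynomially cheaper to protect than rank utility.

Several questions remain. Our bounds are not claimed to be tight in the group size ratio, and the lower bound for social welfare covers neither Veto-like utility functions nor $\tau>0$. Our rule also needs a trusted aggregator, or a secure computation in its place, so it does not settle the trade-off under local DP. Finally, Theorem 3 uses nothing specific to elections, and it may improve the error for other private games of small entropy.
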